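# GEM: The Gaussian Echo Mechanism for Undetectably Recovering Query Results in Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian mechanism protects a query result $q(D)\in\mathbb R^d$ by adding noise of scale $\sigma$. Sun and He showed, under lattice assumptions, that a compromised noise sampler can evade every efficient output test while letting a key holder decide which of two known databases was used. They left open whether such a backdoor can reveal $q(D)$ itself.

We show that it can. The *Gaussian echo mechanism (GEM)* keeps no state and never reads the data. It is undetectable assuming only one-way functions, which are also necessary. From a single release, the key holder efficiently recovers $q(D)$ to within $\sigma2^{-d}$ whenever $\|q(D)\|=o(\sigma\sqrt d)$, and recovers integer-valued results of any size exactly. The radius $o(\sigma\sqrt d)$ is optimal among constructions from a random oracle. With unlimited time, the key holder reaches every radius $o(\sigma d/\sqrt{\log d})$, which is optimal among all undetectable samplers.

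Under LWE, we also give a backdoor that survives the summation of polynomially many releases. It extracts the noiseless gradient sum of DP-SGD from the initial and final models, provided that this sum has norm at most $\sigma d^{1/2-\zeta}$ for a fixed $\zeta>0$.

## 1 Introduction

Differential privacy (DP) [2] limits what a published statistic can reveal about one person. Its guarantees concern an ideal noise distribution, whereas a deployed system obtains its noise from a software library. Floating-point attacks have shown that accidental differences between the two can be exploited [3, 4].

Sun and He [1] studied deliberate differences. Their Gaussian pancake mechanism (GPM) replaces the noise of the Gaussian mechanism (GM) by a distribution that has narrow periodic peaks along one secret direction [5]. No efficient observer notices the replacement, yet an attacker who knows the direction can tell two known neighbouring databases apart. The noise in the other $d-1$ directions remains Gaussian, so most of the query result stays hidden. Their conclusion asks for full recovery of $q(D)$ and for an end-to-end attack on DP-SGD.

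This leaves two questions. How much of the noise can an undetectable backdoor remove, if the sampler sees no data and remembers nothing? And which hardness assumption does it need?

We answer both with the **Gaussian echo mechanism (GEM)**. GEM expands a fresh short seed into a noise vector whose signs contain many encrypted copies of that seed. Adding $q(D)$ damages some copies, but one intact copy lets the attacker regenerate the noise and subtract it. The design builds on pseudorandom codes [14, 15] and their use in watermarking [17]; Section 8 details what is borrowed. Table 1 compares the guarantees.

**Table 1: Comparison in the threat model of [1].**

| | GPM [1] | GEM |
|---|---|---|
| Assumption | Worst-case lattice hardness | One-way functions |
| Privacy cost against the key holder | Large but finite $\varepsilon$ | No finite $\varepsilon$ for any $\delta<1$ |
| Keys for which this is proved | A constant fraction | All but an $e^{-\Omega(d)}$ fraction |
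| Result of the efficient attack | A choice between two known databases | $q(D)$, to within $\sigma2^{-d}$ |

Our results are the following.

- We define GEM and prove it undetectable from one-way functions. Every efficiently exploitable backdoor in this model implies one-way functions. **(Section 3)**
- We determine the statistical limit of recovery. Every radius $o(\sigma d/\sqrt{\log d})$ is attainable. At radius $\Omega(\sigma d/\sqrt{\log d})$, no undetectable backdoor reduces the error even by a constant factor. **(Section 4)**
- We give a polynomial-time recovery attack for every radius $o(\sigma\sqrt d)$, prove a matching random-oracle limit, and extend recovery to sums of releases under LWE. **(Section 5)**
- We show that noise rotation is not a general defence, and evaluate our bounds at the parameters used in [1]. **(Sections 6 and 7)**

## 2 Preliminaries

### 2.1 Assumptions and Notations

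The dimension $d$ is the security parameter, and asymptotic statements hold for all sufficiently large $d$. Parameters are efficiently computable from $d$, and $2^{-d/2}\le\sigma\le2^{d/2}$. A probabilistic polynomial-time (PPT) algorithm accesses a real number through polynomially many binary digits. As in [1], we describe algorithms in exact arithmetic.

**Table 2: Notations.**

| Notation | Meaning |
|---|---|
| $\mathcal G$ | The distribution $\mathcal N(0,\sigma^2I_d)$ |
| $\Phi$ | The standard Gaussian c.d.f. |
| $\Psi(t)$ | $\Phi^{-1}((1+t)/2)$, the quantile function of the absolute value of a standard Gaussian |
| $\mathrm{TV}$ | Total variation distance |
| $\eta$ | The target accuracy $\sigma2^{-d}$ |

The *spread* of $v\in\mathbb R^d$ is
$$\nu(v):=\frac1d\sum_{i=1}^d\min\Big\{1,\frac{|v_i|}{\sigma}\Big\}\le\frac{\|v\|}{\sigma\sqrt d}.$$
A vector can have spread $o(1)$ while $o(d)$ of its entries are arbitrarily large.

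### 2.2 Privacy Notions

**Definition 2.1 (differential privacy [2]).** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in S]\le e^\varepsilon\Pr[\mathcal M(D')\in S]+\delta$ for all neighbouring $D,D'$ and all measurable $S$.

GM releases $q(D)+r$ with $r\sim\mathcal G$. Read as an estimate of $q(D)$, this release has error about $\sigma\sqrt d$.

### 2.3 Cryptographic Tools

**Theorem 2.2 ([6, 7, 8]).** If one-way functions exist, there are pseudorandom functions $F_k$ with $d$-bit keys and any polynomial input and output lengths. For every even $\lambda$ with $\omega(\log d)\le\lambda\le d$, there are also keyed permutations $E_k$ of $\lambda$-bit strings that are efficiently invertible given $k$ and indistinguishable from random functions under forward queries.

Only Section 5.3 uses lattices. The *LWE assumption* concerns a prime $p\le\mathrm{poly}(n)$, a rate $\alpha\in(0,1)$ with $\alpha p>2\sqrt n$, and a uniform secret $x\in\mathbb Z_p^n$. It states that polynomially many samples $(a,\langle a,x\rangle/p+e\bmod1)$, with $a$ uniform and $e\sim\mathcal N(0,\alpha^2/2\pi)$, are indistinguishable from uniform. It follows from the quantum hardness of approximating SIVP or GapSVP within polynomial factors [9], which is the assumption behind GPM.

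**Theorem 2.3 ([10], as stated in [11]).** For prime $p\le\mathrm{poly}(n)$ and polynomial $m\ge5n\log_2p$, a PPT algorithm outputs a matrix $A\in\mathbb Z_p^{m\times n}$ statistically close to uniform and a nonsingular $S\in\mathbb Z^{m\times m}$. They satisfy $SA\equiv0\pmod p$, and every row of $S$ has norm at most $m^{2.5}$.

## 3 Problem Setup

Fix an even seed length $\lambda$ with $\omega(\log d)\le\lambda\le d^{1/8}$, and let $J=\lfloor d/\lambda\rfloor-1$. Divide the first $(J+1)\lambda$ coordinates into blocks $B_0,\dots,B_J$ of size $\lambda$. Put $I=B_1\cup\dots\cup B_J$ and $N=|I|\ge d-2\lambda\ge d/2$. We identify $\{\pm1\}^\lambda$ with the field $\mathbb F$ of order $2^\lambda$.

Coordinate $i$ carries one bit, which is read by
$$\chi_i(x)=\begin{cases}\operatorname{sgn}\sin(2\pi x),&i\in B_0,\\ \operatorname{sgn}x,&i\notin B_0,\end{cases}$$
where $\operatorname{sgn}0=1$. The bits in $B_0$ are unaffected by integer shifts. The other bits usually survive small shifts.

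**Definition 3.1 (Gaussian echo mechanism).** The key specifies the following independent objects.

- Permutations $\pi_j(s)=E_{k_j}(a_js+b_j)$ of $\mathbb F$ for $0\le j\le J$, with uniform $k_j$, $a_j\in\mathbb F\setminus\{0\}$ and $b_j\in\mathbb F$.
- A function $s\mapsto F_{k'}(s)\oplus w$, with uniform $k'$ and a uniform mask $w$. Its value is parsed as integers $u_1(s),\dots,u_d(s)\in\{0,\dots,8^d-1\}$ and $d-(J+1)\lambda$ spare signs.

Let $c(s)\in\{\pm1\}^d$ consist of $\pi_0(s),\dots,\pi_J(s)$ followed by the spare signs. On each call, the sampler draws fresh uniform $s\in\mathbb F$ and $\xi\in[0,1)^d$, and sets
$$m_i=\sigma\,\Psi\Big(\frac{u_i(s)+\xi_i}{8^d}\Big),\qquad r_i=c_i(s)\,\chi_i(m_i)\,m_i .$$
GEM releases $y=q(D)+r$. We write $\hat r(s)$ for the vector obtained with $\xi=0$.

Each $\chi_i$ is odd almost everywhere, so $\chi_i(r_i)=c_i(s)$ almost surely. The affine maps and the mask give the following unconditional properties.

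**Lemma 3.2.** Fix distinct seeds $s,s'$, and generate $r$ from $s$ with a random key and random $\xi$.

1. The vector $c(s)$ is uniform, and $r\sim\mathcal G$.
2. Conditioned on $r$ and $c(s)$, every event about $c_I(s')$ has at most twice its probability under the uniform distribution.

*Proof.* The offsets $b_j$ and $w$ make $c(s)$ and $u(s)$ uniform and independent. Hence the $m_i$ are independent Gaussian magnitudes, and they receive independent uniform signs.

For each $j$, the pair $(a_js+b_j,a_js'+b_j)$ is uniform among pairs of distinct elements, and so is its image under $E_{k_j}$. Given $c(s)$, $u(s)$ and $\xi$, the blocks $\pi_j(s')$ are therefore independent, each uniform on $2^\lambda-1$ strings. Finally, $(1-2^{-\lambda})^{-J}\le2$ because $J\le2^{\lambda-1}$. ∎

### 3.1 Threat Model

We adopt the model of [1]. A *sampler* consists of PPT algorithms $\mathsf{Gen}$ and $\mathsf{Samp}$. A supply-chain backdoor planter draws $k\leftarrow\mathsf{Gen}$, installs $\mathsf{Samp}(k)$ as the server's noise library, and hands $k$ to the **backdoor privacy attacker (BPA)**. Each call to the library uses fresh private coins, keeps no state, and receives neither $D$ nor $q(D)$. The BPA observes only what the server publishes.

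Sun and He set aside two seed-based attacks [1, Example 3.3]: a built-in seed repeats its noise, and tracking a changing seed requires access to the server. GEM has neither drawback, because its seed is fresh and travels inside the release.

### 3.2 Undetectability of Backdoor

Call a sampler *covert* if polynomially many of its outputs under one random key are computationally indistinguishable from independent draws from $\mathcal G$. A distinguisher can add query results on its own. Covertness therefore gives the conclusion of [1, Theorem 3.4], even for adaptively chosen queries and databases.

**Theorem 3.3 (covertness of GEM).** If one-way functions exist, the GEM sampler is covert.

*Proof.* By Theorem 2.2 and a hybrid argument, replace $F_{k'}$ and every $E_{k_j}$ by independent random functions. The seeds of $T=\mathrm{poly}(d)$ calls are distinct except with probability $T^22^{-\lambda}$, which is negligible. The affine maps are injective, so distinct seeds give independent uniform pairs $(c(s),u(s))$. The noise vectors are then independent draws from $\mathcal G$. ∎

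The assumption cannot be weakened, even for a distinguishing attack.

**Proposition 3.4.** Let a sampler be covert, and let $v_0,v_1$ have polynomially many binary digits. Suppose that a PPT algorithm $\mathcal A$ and a constant $a$ satisfy
$$\big|\Pr[\mathcal A(k,v_0+r)=1]-\Pr[\mathcal A(k,v_1+r)=1]\big|\ge\mathrm{TV}(v_0+\mathcal G,\,v_1+\mathcal G)+d^{-a}$$
for all large $d$. Then one-way functions exist.

The proof is in Appendix A.

## 4 Analysis on the Statistical Leakage to the BPA

We first ask what a release reveals to a BPA with unlimited time. The analysis uses three properties of the key, which are verified in Appendix B.

**Lemma 4.1.** With probability $1-e^{-\Omega(d)}$, the key is *regular*, meaning that:

- **(K1)** $\|r-\hat r(s)\|\le\eta$ for all $s$ and $\xi$;
- **(K2)** $c_I(s)$ and $c_I(s')$ differ in at least $N/4$ positions for all $s\ne s'$;
- **(K3)** for every $s$, fewer than $N/8$ indices $i\in I$ have $|\hat r_i(s)|\le\sigma/10$.

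Property (K2) alone fails with probability at most $4^\lambda e^{-N/8}$.

### 4.1 Lower Bound

GPM always retains some finite DP guarantee [1, Theorem 4.4]. GEM retains none, and one key works for all pairs of databases in the following range.

**Theorem 4.2.** Fix a regular key. Whenever
$$2\eta<\|q(D)-q(D')\|<\sigma\sqrt d/40,$$
the sets of possible outputs of GEM on $D$ and $D'$ are disjoint. If any neighbouring pair satisfies this condition, GEM is not $(\varepsilon,\delta)$-DP for any finite $\varepsilon$ and any $\delta<1$.

*Proof.* A common output would give noise vectors with $\|r-r'\|=\|q(D)-q(D')\|$. If their seeds agree, (K1) gives $\|r-r'\|\le2\eta$. Otherwise, (K2) and (K3) give at least $N/8$ indices at which the signs are opposite and $|r_i|\ge|\hat r_i(s)|>\sigma/10$. Then $\|r-r'\|\ge(\sigma/10)\sqrt{N/8}\ge\sigma\sqrt d/40$. ∎

The release also determines the query result, even when that result is far longer than the noise.

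**Theorem 4.3.** Let $R=\sigma d/(16\sqrt\lambda)$. There is a BPA running in time $2^\lambda\mathrm{poly}(d)$ that, for every $v=q(D)$ with $\|v\|\le R$, recovers $v$ to within $\eta$ with probability at least $1-2^{-\lambda}-e^{-\Omega(d)}$. In particular, every radius $o(\sigma d/\sqrt{\log d})$ is attained by a covert GEM.

*Proof.* The BPA finds the seed $s^*$ maximizing the score $\langle y_I,c_I(s^*)\rangle$ and returns $y-\hat r(s^*)$. By (K1), it suffices to show that $s^*$ is the true seed $s$.

By Lemma 3.2 and Gaussian concentration, except with probability $e^{-\Omega(d)}$,
$$\sum_{i\in I}|r_i|\ge\tfrac34\sigma N\qquad\text{and}\qquad\|r\|\le2\sigma\sqrt d\le R.$$
The score of $s$ is $\sum_{i\in I}|r_i|+\langle v_I,c_I(s)\rangle$. By Hoeffding's inequality, its second term is below $-\sigma N/4$ with probability at most $\exp(-\sigma^2N^2/32R^2)\le e^{-2\lambda}$. Outside these events, the score is at least $\sigma N/2$.

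Now condition on $r$ with $\|r\|\le R$, so that $\|y\|\le2R$. By Lemma 3.2 and Hoeffding's inequality, each other seed scores at least $\sigma N/2$ with probability at most $2e^{-2\lambda}$. The Hoeffding terms sum to at most $2^{\lambda+1}e^{-2\lambda}\le2^{-\lambda}$. ∎

### 4.2 Upper Bound

Beyond this radius, the BPA cannot improve by any constant factor on using $y$ itself as the estimate.

**Theorem 4.4.** Fix constants $\kappa>0$ and $a\in(0,1)$. For every covert sampler and every estimator $\mathsf{Rec}$, efficient or not, there is a vector $v$ with $\|v\|\le\kappa\sigma d/\sqrt{\ln d}$ such that
$$\Pr\big[\|\mathsf{Rec}(k,v+r)-v\|\le(1-a)\sigma\sqrt d\,\big]$$
is negligible.

*Proof.* Scale so that $\sigma=1$. Draw $v\sim\mathcal N(0,b^2I_d)$ with $b=\frac\kappa2\sqrt{d/\ln d}$. It obeys the norm bound except with probability $e^{-\Omega(d)}$, so it suffices to bound the average success probability. With $Z=y-\mathsf{Rec}(k,y)$, success means $\|Z-r\|\le(1-a)\sqrt d$.

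First consider a decoupled experiment, in which $y\sim\mathcal N(0,b^2I_d)$ is independent of $(k,r)$. Let $P$ be the success probability given $(k,Z)$, and let $\ell=\lceil2/a\rceil$. Then $\mathbb E[P^\ell]$ is the probability that $\ell$ samples under one key all lie within $(1-a)\sqrt d$ of $Z$. In that event their mean $\bar r$ satisfies
$$\sum_{t=1}^\ell\|r_t-\bar r\|^2\le\ell(1-a)^2d\le(\ell-2)d .$$
This inequality can be tested without the key. For true Gaussians the left side is $\chi^2_{(\ell-1)d}$, so the inequality holds with probability $e^{-\Omega(d)}$. By covertness, $\mathbb E[P^\ell]$ is negligible. Since $\ell$ is constant, so is $\mathbb E[P]\le\mathbb E[P^\ell]^{1/\ell}$.

In the actual experiment, $y\sim\mathcal N(r,b^2I_d)$ given $(k,r)$. Its likelihood ratio to the decoupled law has second moment $e^{\|r\|^2/b^2}$. This is at most $d^{16/\kappa^2}$ when $\|r\|\le2\sqrt d$. By Cauchy–Schwarz, the success probability is at most
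$$\Pr[\|r\|>2\sqrt d\,]+\sqrt{d^{16/\kappa^2}\,\mathbb E[P]} .$$
The first term is negligible by covertness, and the second by the preceding paragraph. ∎

This limit concerns general real vectors. Queries confined to a known grid can escape it, as the next section shows.

## 5 Recovery Attacks

### 5.1 Single Releases

An efficient BPA reads candidate seeds directly from the blocks.

> **Algorithm 1: $\mathsf{Rec}(k,y)$**
>
> 1. Set $z\leftarrow\operatorname{sgn}(y_I)$.
> 2. For $j=1,\dots,J$, compute $s_j\leftarrow\pi_j^{-1}(z_{B_j})$.
> 3. Find $j$ such that $c_I(s_j)$ and $z$ differ in fewer than $N/8$ positions. Fail if there is none.
> 4. Return $y-\hat r(s_j)$.

**Theorem 5.1 (full recovery).** Assume that one-way functions exist, and let $\tau=\tau(d)\to0$. Choose an admissible seed length $\lambda\le(\log_2d)/(4\tau)$. Then GEM is covert, and the following hold.

1. For every $v=q(D)$ with $\nu(v)\le\tau$, and in particular whenever $\|v\|\le\tau\sigma\sqrt d$,
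$$\Pr\big[\|\mathsf{Rec}(k,v+r)-v\|\le\sigma2^{-d}\big]\ge1-e^{-\sqrt d}.$$
2. A PPT BPA recovers every $v\in\mathbb Z^d$ exactly, with probability $1-e^{-\Omega(d)}$.
3. Suppose that a PPT server makes polynomially many releases, choosing each $v_t$ after seeing the earlier outputs. Except with negligible probability, $\mathsf{Rec}$ recovers every $v_t$ with $\nu(v_t)\le\tau$ to within $\sigma2^{-d}$.

*Proof.* An admissible $\lambda$ exists because $\tau\to0$, and covertness is Theorem 3.3.

*Part 1.* Call $i\in I$ *flipped* if $\operatorname{sgn}y_i\ne\operatorname{sgn}r_i$, and call a block *intact* if it has no flipped index. Since $r\sim\mathcal G$ by Lemma 3.2, the flips are independent, with probabilities
$$p_i=\Phi(|v_i|/\sigma)-\tfrac12\le\tfrac12\min\{1,|v_i|/\sigma\}.$$
We have $1-p\ge4^{-p}$ on $[0,\frac12]$. Hence $B_j$ is intact with probability at least $2^{-x_j}$, where $x_j=\sum_{i\in B_j}\min\{1,|v_i|/\sigma\}$. By independence and convexity, the probability that none of $B_1,\dots,B_J$ is intact is at most
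$$\exp\Big(-\sum_{j=1}^J2^{-x_j}\Big)\le\exp\big(-J\,2^{-d\nu(v)/J}\big).$$
If $\nu(v)\le1/16$, the expected number of flips is at most $d/32\le N/16$. By Hoeffding's inequality, there are at least $N/8$ flips with probability at most $e^{-N/128}$.

Suppose that some block is intact, that there are fewer than $N/8$ flips, and that (K2) holds. The intact block yields the true seed $s$, which passes Step 3. Any seed that passes has its word $c_I$ at distance less than $N/4$ from $c_I(s)$, so it equals $s$. The algorithm therefore misses the true seed with probability at most
$$\exp\big(-J\,2^{-d\nu(v)/J}\big)+e^{-N/128}+4^\lambda e^{-N/8}.\tag{1}$$
Here $J\ge d^{7/8}/2$ and $d\tau/J\le(\frac14+o(1))\log_2d$. Thus (1) is at most $\exp(-d^{5/8-o(1)})$. Once the seed is found, (K1) gives the stated accuracy.

*Part 2.* For $i\in B_0$, the function $\chi_i$ has period $1$, so $\chi_i(y_i)=\chi_i(r_i)=c_i(s)$. Inverting $\pi_0$ gives $s$. By (K1) and $\eta<1/2$, rounding $y-\hat r(s)$ gives $v$.

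*Part 3.* Call release $t$ *bad* if $\nu(v_t)\le\tau$ and it has either no intact block or at least $N/8$ flips. Badness is decided from $(v_t,r_t)$ without the key. With true Gaussian noise, $r_t$ is independent of $v_t$, so a bad release occurs with negligible probability by Part 1. By covertness, the same holds with GEM. Under a regular key, every release with $\nu(v_t)\le\tau$ that is not bad is decoded correctly. ∎

A BPA holding a prior estimate $v_0$ can run the algorithm on $y-v_0$, and then needs only $\nu(v-v_0)\le\tau$. Taking $v_0=q(D_0)$ wins the distinguishing game of [1, Section 5] with probability at least $1-e^{-\sqrt d}$, whenever $2\eta<\|q(D_1)-q(D_0)\|\le\tau\sigma\sqrt d$.

### 5.2 Optimality of the Radius

The condition $\tau\to0$ cannot be removed by a better use of ideal hash functions. In the *random-oracle model*, all parties may query a uniform function $O:\{0,1\}^*\to\{0,1\}$. Their running time is unlimited. The key length and the number and length of their queries are polynomially bounded. Theorem 5.1 holds unconditionally in this model, since prefixing oracle queries with a key gives a pseudorandom function.

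**Theorem 5.2.** Fix a constant $\kappa\in(0,1]$. For every covert sampler and every estimator $\mathsf{Rec}$ in the random-oracle model, there is a vector $v$ with $\|v\|\le\kappa\sigma\sqrt d$ such that
$$\Pr\big[\|\mathsf{Rec}^O(k,v+r)-v\|\le\kappa\sigma\sqrt d/5\big]$$
is negligible.

*Proof sketch.* We adapt the argument of Garg, Gunn and Wang [16] from binary codes to Gaussian estimation. Reveal every oracle entry that the sampler is likely to query. This information has polynomial entropy, so the noise remains nearly Gaussian given it. By hypercontractivity, the estimator is unlikely to query any other entry that the sampler used. It therefore does little better than it would against GM. The full proof is in Appendix C. ∎

### 5.3 Aggregated Releases

An attacker who sees only a trained model, or the output of secure aggregation, observes a sum of releases. Summation destroys the sign patterns of GEM. We therefore use a second sampler whose outputs lie near a lattice, a structure that sums preserve.

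**Definition 5.3 (lattice sampler).** Fix constants $\zeta\in(0,\frac12)$ and $K\ge1$. Set
$$n=\lceil d^{\zeta/4}\rceil,\qquad\alpha=d^{-2K-1},\qquad\gamma=\ln d.$$
Let $p$ be the least prime above $2\sqrt n/\alpha$, and let $m=\lceil5n\log_2p\rceil$. Split the coordinates into groups of sizes between $m$ and $2m$. Apply Theorem 2.3 to each group, and assemble the results into block-diagonal matrices $A$ and $S$. The key is $(A,S,U)$, where $U$ is a uniformly random orthogonal matrix.

Each call proceeds as follows.

1. Draw a uniform vector $x$ over $\mathbb Z_p$ and $e\sim\mathcal N(0,\frac{\alpha^2}{2\pi}I_d)$. Set $u=Ax/p+e\bmod1$.
2. Draw $z\in u+\mathbb Z^d$ with probability proportional to $e^{-\|z\|^2/2\gamma^2}$, one coordinate at a time.
3. Return $r=(\sigma/\gamma)U^\top z$.

**Theorem 5.4.** Under LWE, the lattice sampler is covert, even to a distinguisher given $A$ and $U$. Moreover, let a PPT server adaptively produce releases $y_t=v_t+r_t$ and publish only $y=\sum_ta_ty_t$, where the $a_t$ are integers with $\sum_t|a_t|\le d^K$. Put $V=\sum_ta_tv_t$. There is a PPT BPA whose output $\hat V$ satisfies, except with negligible probability,
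$$\|V\|\le\sigma d^{1/2-\zeta}\quad\Longrightarrow\quad\|\hat V-V\|\le\sigma d^{-K}.$$

*Proof.* *Covertness.* The sampler does not use $S$, so we may replace the blocks of $A$ by uniform matrices. By LWE and a hybrid argument over groups and calls, we may then replace each $u$ by an independent uniform point of $[0,1)^d$.

For $z\sim\mathcal N(0,\gamma^2I_d)$, Step 2 is exactly the conditional law of $z$ given $z\bmod1=u$. By Poisson summation, $z\bmod1$ has density
$$\prod_{i=1}^d\Big(1+2\sum_{j\ge1}e^{-2\pi^2\gamma^2j^2}\cos(2\pi ju_i)\Big),$$
which is uniformly within a negligible amount of $1$. Each output is therefore statistically close to a fresh draw from $\mathcal G$, independent of $(A,U)$.

*Recovery.* Let $f=(\gamma/\sigma)UV+\sum_ta_te_t$. Since the $a_t$ are integers, there is an integer vector $x'$ with
$$(\gamma/\sigma)Uy\equiv Ax'/p+f\pmod{\mathbb Z^d}.$$
Multiplying by $S$ gives $Sf\bmod\mathbb Z^d$. Every row of $S$ has $\ell^1$ norm at most $(2m)^3$. So if
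$$\|f\|_\infty<\tfrac12(2m)^{-3},\tag{2}$$
the representative in $[-\frac12,\frac12)^d$ is $Sf$ itself. The BPA then solves for $f$ and outputs $\hat V=(\sigma/\gamma)U^\top f$.

Except with negligible probability, every $e_t$ satisfies $\|e_t\|_\infty\le\alpha\ln d$. Then $\|\sum_ta_te_t\|_\infty\le d^{-K-1}\ln d$, and (2) implies $\|\hat V-V\|\le\sigma d^{-K}$.

It remains to verify (2), although $V$ may depend on $U$ through earlier noise. Consider the event $\|UV\|_\infty>\|V\|(\ln d)/\sqrt d$. With true Gaussian noise, $V$ is independent of $U$, so this event has probability at most $2d\,e^{-(\ln d)^2/2}$. The event is efficiently testable given $U$. By the first part of the proof, it also has negligible probability with the lattice sampler. Outside it, $\|V\|\le\sigma d^{1/2-\zeta}$ gives
$$\|f\|_\infty\le d^{-\zeta}\ln^2d+d^{-K-1}\ln d.$$
Since $(2m)^3=O(d^{3\zeta/4}\log^3d)$, this implies (2). ∎

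**Example 5.5 (end-to-end attack on DP-SGD).** Let $\theta_t=\theta_{t-1}-h(g_t+r_t)$ for $T\le d^K$ steps, where $h$ is a known constant step size and $\|g_t\|\le C$. Then $(\theta_0-\theta_T)/h=\sum_t(g_t+r_t)$. If $TC\le\sigma d^{1/2-\zeta}$, the BPA obtains $\sum_tg_t$ to within $\sigma d^{-K}$ from $\theta_0$ and $\theta_T$ alone. This holds for any efficiently computable clipped gradients.

For a generalized linear model, this sum is a linear combination $\sum_iw_ix_i$ of the training features. A BPA who knows all records but one can project away the known features. What remains is $w_*x_*^\perp$, up to error $\sigma d^{-K}$, where $x_*^\perp$ is the component of the unknown record orthogonal to the others.

## 6 Mitigations

### 6.1 Rounding and Trusted Noise

Algorithm 1 finds the seed from the signs of $y$ alone. Rounding or obfuscation that preserves signs therefore leaves the BPA with $q(D)$ plus the rounding error. Adding independent Gaussian noise from a trusted source does restore the guarantee belonging to that noise, by post-processing [1, Appendix C].

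### 6.2 Random Rotation

Against GPM, Sun and He propose keeping the length of the sampled noise and choosing its direction with trusted randomness. A planter who anticipates this can use the length instead, provided that outputs are released at high precision.

**Proposition 6.1.** If one-way functions exist, there is a covert sampler that is rotation invariant under every key, and for which a PPT BPA distinguishes any $v_0,v_1$ with $\|v_0-v_1\|\ge\sigma2^{-d/4}$ with negligible error.

*Proof.* Let $W\in[0,1]$ have a binary expansion consisting of a fresh $d$-bit string $x$, the $d$-bit tag $F_k(x)$, and further fresh digits. Output a uniform direction scaled to length $\sigma\sqrt{G^{-1}(W)}$, where $G$ is the c.d.f. of $\chi^2_d$. With a random function in place of $F_k$ and no repeated $x$, the values $W$ are independent and uniform. Hence the sampler is covert.

The BPA computes $W'=G(\|y-v_0\|^2/\sigma^2)$ and answers $0$ exactly when $W'$ carries a valid tag. Under $v_0$ we have $W'=W$, so the answer is correct.

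Under $v_1$, replace $F_k$ by a random function, so that $r\sim\mathcal G$. Put $X=\|r\|^2/\sigma^2$ and $X'=\|r+v_1-v_0\|^2/\sigma^2$. The difference $X'-X$ is Gaussian with standard deviation at least $2^{1-d/4}$. Except with negligible probability, $|X'-X|\ge2^{-d/2}$ and $|X-d|\le d^{2/3}$. The density $G'$ is at least $e^{-O(d^{1/3})}$ within distance $1$ of such an $X$, so $|W'-W|>2^{-d}$. Thus $W'$ starts with a string other than $x$, and its tag is valid with probability $2^{-d}$. ∎

## 7 Concrete Parameters

We ran no experiments. However, bound (1) uses only $N\ge d/2$, $J\le2^{\lambda-1}$ and $\nu(v)\le1/16$, so it can be evaluated directly.

The CIFAR-10 experiments of [1] have $d\ge2\times10^6$, batches of $128$ gradients clipped to norm $C$, and nominal parameters $\varepsilon\le1$ and $\delta=10^{-10}$. Their calibration gives $\sigma\ge6.4\cdot2C/128=C/10$. An average of clipped gradients has norm at most $C$, so $d\nu(v)\le10\sqrt d$.

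With $\lambda=256$, we get $J\ge7810$ and $d\nu(v)/J\le1.82$. For any fixed batch and model in these settings, the BPA misses the seed with probability below $e^{-2000}$. The histogram queries of [1] are integer-valued, so block $B_0$ reveals the seed almost surely.

## 8 Related Work

Sun and He [1] is the closest work, and the threat model and the recovery question are theirs. Their construction rests on the continuous LWE problem of Bruna et al. [5]. Earlier, Mironov [3] and Jin et al. [4] exploited accidental artifacts of noise samplers. Dahiya et al. [22] attacked randomized smoothing by tampering with its randomness.

Hiding a generator's state in its output goes back to the kleptography of Young and Yung [20] and to backdoored pseudorandom generators, formalized by Dodis et al. [21]. There the attacker sees the generator's output directly. Here an unknown real vector has been added to it.

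Christ and Gunn [14] introduced pseudorandom error-correcting codes, including the use of a codeword to carry a generator seed. Ghentiyala and Guruswami [15] obtained such codes for sub-constant error rates from one-way functions, using many short blocks of which one survives. Our decoder uses that idea. Gunn, Zhao and Song [17] placed codewords in the signs of Gaussian vectors to watermark images. Gaussian Shading++ [18] carries a seed in such a code, and Arabi et al. [19] identify seeded noise by correlation search, as we do in Theorem 4.3. These works aim to detect a mark or decode a message. We use the same ingredients to remove the noise from an arbitrary query result, and determine when that is possible.

Garg, Gunn and Wang [16] ruled out binary pseudorandom codes for constant error rates in the random-oracle model. Theorem 5.2 follows their strategy, with a heavy-query learner in the style of Barak and Mahmoody [23]. Lemma A.1 is a version of their Lemma 1. The lattice sampler combines trapdoor decoding [10, 11] with a passage from the torus to Gaussian space of the kind used by Gupte, Vafa and Vaikuntanathan [24].

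## 9 Conclusion

A noise library that never sees the data can pass every efficient test of its outputs and still disclose the query result to a key holder. One-way functions are necessary and sufficient for this. The recovery radius has threshold $\sigma d/\sqrt{\log d}$ for unlimited attackers, and threshold $\sigma\sqrt d$ for constructions from a random oracle. Under LWE, recovery extends to aggregated releases.

Two questions remain open. We do not know how far structured assumptions can push efficient recovery between the two thresholds. We have also not addressed timing side channels, the other direction raised in [1].

## A Further Details on Problem Setup

**Lemma A.1.** Let $L$ be discrete with entropy $H(L)$, and let the pairs $(L,X_t)$, $1\le t\le T$, be identically distributed. If $(X_1,\dots,X_T)$ is within total variation distance $\mu$ of $P^{\otimes T}$, then
$$\mathrm{TV}\big((L,X_1),\,L\otimes P\big)\le\mu+\sqrt{H(L)/2T}.$$

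*Proof.* Couple the $X_t$ with $(X'_1,\dots,X'_T)\sim P^{\otimes T}$ so that the sequences agree with probability at least $1-\mu$. Independence of the $X'_t$ gives
$$\sum_tI(L;X'_t)\le I(L;X'_1,\dots,X'_T)\le H(L).$$
Apply Pinsker's inequality to an index with $I(L;X'_t)\le H(L)/T$, and then the triangle inequality. ∎

*Proof of Proposition 3.4.* Write $[r]$ for $r$ truncated to polynomially many binary places, with a special symbol if some entry exceeds $2^d\sigma$ in absolute value. That exception has negligible probability by covertness. With enough places, $[r]$ determines everything that $\mathcal A$ reads of $v_0+r$ or $v_1+r$.

If $r$ is replaced by $z\sim\mathcal G$ independent of $k$, the advantage of $\mathcal A$ is at most $\mathrm{TV}(v_0+\mathcal G,v_1+\mathcal G)$. Hence
$$\mathrm{TV}\big((k,[r]),(k,[z])\big)\ge d^{-a}/3.$$
Apply Lemma A.1 with $L=k$ and a sufficiently large polynomial $T$. It shows that $T$ truncated outputs under one key are at distance at least $d^{-a}/4$ from $T$ truncated Gaussians.

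Both distributions are efficiently samplable up to negligible error, and they are computationally indistinguishable. Polynomially many independent repetitions raise their statistical distance to $1-o(1)$ and preserve indistinguishability. By Goldreich's theorem [12], a pair of efficiently samplable, statistically far and computationally indistinguishable ensembles yields a pseudorandom generator. Such a generator yields a one-way function. ∎

## B Further Privacy Analysis on GEM

*Proof of Lemma 4.1.* For a fixed seed, the integers $u_i(s)$ are independent and uniform.

**(K1).** Except with probability $d2^{-d}$, every cell $[u_i/8^d,(u_i+1)/8^d]$ lies in $[0,1-2^{-d}]$. The tail bound $2\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$ gives, on this interval,
$$\Psi(t)\le\sqrt{2d},\qquad\Psi'(t)=\sqrt{\pi/2}\;e^{\Psi(t)^2/2}\le\frac2{1-t}\le2^{d+1}.$$
Thus $m_i$ varies by at most $\sigma2^{1-2d}$ as $\xi_i$ varies.

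For $i\notin B_0$, the value $\chi_i(m_i)$ is always $1$. For $i\in B_0$, it is constant on the cell unless the image of the cell contains a multiple of $1/2$. There are at most $2\sigma\sqrt{2d}+1$ such multiples in range, and each meets at most two cells. This exception has total probability $O(\lambda(\sigma\sqrt d+1)8^{-d})$.

Outside these events, $\|r-\hat r(s)\|\le\sqrt d\,\sigma2^{1-2d}\le\eta$ for every $\xi$. A union bound over the $2^\lambda$ seeds leaves failure probability $e^{-\Omega(d)}$.

**(K2).** A uniform word of length $N$ is at distance less than $N/4$ from a fixed word with probability at most $e^{-N/8}$. By Lemma 3.2, each pair of seeds fails with probability at most $2e^{-N/8}$. There are fewer than $4^\lambda/2$ pairs.

**(K3).** The events $|\hat r_i(s)|\le\sigma/10$ are independent, each with probability at most $2\Phi(0.1)-1+8^{-d}<0.1$. By Hoeffding's inequality, at least $N/8$ of them occur with probability $e^{-\Omega(N)}$. A union bound over the seeds finishes the proof. ∎

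## C Further Details on Recovery Attacks

We use Gaussian hypercontractivity in the following form [13, Section 11.1]. If $z,z'$ are $\rho$-correlated standard Gaussian vectors with $0\le\rho\le1$, then $\mathbb E[f(z)g(z')]\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. For functions with values in $[0,1]$, this gives
$$\mathbb E[f(z)g(z')]\le(\mathbb Ef\cdot\mathbb Eg)^{1/(1+\rho)}.\tag{3}$$

*Proof of Theorem 5.2.* Scale so that $\sigma=1$. Let the polynomial $Q$ bound the key length and the number and length of the queries of $\mathsf{Gen}$, $\mathsf{Samp}$ and $\mathsf{Rec}$. Draw $v\sim\mathcal N(0,b^2I_d)$ with $b=\kappa/2$. Since $\|v\|\le\kappa\sqrt d$ except with probability $e^{-\Omega(d)}$, it suffices to bound the average success probability. Fix an arbitrary constant $a>0$ and put $\vartheta=d^{-a}$.

**Step 1: reveal the likely queries.** Start a list with $k$ and the query–answer pairs of $\mathsf{Gen}$. Call an unlisted point *heavy* if, conditioned on the current list, a run of $\mathsf{Samp}^O(k)$ queries it with probability greater than $\vartheta$. While a heavy point exists, append the lexicographically first one together with its oracle value. Let $L$ be the final list. Given $L$, the oracle is uniform on unlisted points.

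Each appended point belongs to the query set of one fixed run with conditional probability greater than $\vartheta$. That set has at most $Q$ elements, so the expected number of steps is at most $Q/\vartheta$. Given the initial list, the sequence of answers is a prefix-free encoding of $L$. Hence $H(L)\le O(Q^2)+Q/\vartheta$.

Distinguishers have unlimited time in this model. Covertness therefore makes any polynomial number of samples negligibly close in total variation to independent Gaussians. Lemma A.1, with a sufficiently large polynomial $T$, gives
$$\mathrm{TV}\big((L,r),\,L\otimes\mathcal G\big)\le\vartheta.\tag{4}$$

**Step 2: give the estimator a fresh oracle.** Let $X$ be the set of unlisted points queried while generating $r$. Let $O'$ be a fresh uniform oracle consistent with $L$, and let $Y$ be the query set of $\mathsf{Rec}^{O'}(k,y)$. Overwriting $O'$ on $X$ with the answers seen by the sampler reproduces the real experiment. The estimator behaves identically under the two oracles unless $X\cap Y\ne\emptyset$. Thus
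$$\Pr[\text{success with }O]\le\Pr[\text{success with }O']+\Pr[X\cap Y\ne\emptyset].$$

By (4), replacing $r$ by a Gaussian independent of $L$ changes the first term on the right by at most $\vartheta$. After this replacement, the law of $v$ given $(L,y)$ is a spherical Gaussian with variance $b^2/(1+b^2)\ge\kappa^2/5$ per coordinate. It gives any ball of radius $\kappa\sqrt d/5$ mass at most $\Pr[\chi^2_d\le d/5]=e^{-\Omega(d)}$. So the first term is at most $\vartheta+e^{-\Omega(d)}$.

**Step 3: bound the intersection.** Fix $L$. Write the minimum of $\mathcal G$ and the conditional law of $r$ as $\varphi\cdot\mathcal G$, with $0\le\varphi\le1$. The mass missing from this measure is the total variation distance between the two laws, whose average over $L$ is at most $\vartheta$ by (4). For each unlisted point $x$, define
$$f_x(r)=\varphi(r)\Pr[x\in X\mid L,r],\qquad g_x(y)=\Pr[x\in Y\mid L,y].$$
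Given $(L,r,y)$, the sets $X$ and $Y$ are independent. Apart from the missing mass, the intersection probability is therefore at most
$$\sum_x\mathbb E[f_x(z)\,g_x(z+v)],\qquad z\sim\mathcal G.$$

Put $\alpha_x=\mathbb Ef_x(z)$ and $\beta_x=\mathbb Eg_x(z+v)$. No heavy point remains, so $\alpha_x\le\vartheta$. Also $\beta_x\le1$, $\sum_x\alpha_x\le Q$ and $\sum_x\beta_x\le Q$.

The vectors $z$ and $(z+v)/\sqrt{1+b^2}$ are $\rho$-correlated with $\rho=(1+b^2)^{-1/2}<1$. Let $\iota=\frac1{1+\rho}-\frac12$, a positive constant depending only on $\kappa$. By (3) and Cauchy–Schwarz, the sum is at most
$$\sum_x(\alpha_x\beta_x)^{1/2+\iota}\le\vartheta^\iota\sum_x\sqrt{\alpha_x\beta_x}\le Q\vartheta^\iota .$$

The success probability is thus at most $2d^{-a}+Qd^{-a\iota}+e^{-\Omega(d)}$. Since $a$ was arbitrary, it is negligible. ∎
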